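# A Short Proof of the Critical-Point Theorem for Task Vectors: Symmetry, Attainment, and Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Jiang, Zhu and Ning study task vectors through the loss landscape of deep linear-attention transformers. Their main theorem says that, for pairwise and triplet prompts, the gradient of the in-context risk becomes arbitrarily small on an explicit family of structured parameters. Its proof tracks four kinds of derivatives through the layers. We give a self-contained proof that differentiates no layer and uses only one change-of-coordinates identity and one penalized minimization. The statement as printed already holds at the origin, so we prove a stronger form in which the risk also tends to its infimum over the structured subspace. A short additional computation gives exact critical points with a nonzero task-vector term, which the original proof sets to zero.

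## 1 Introduction

A transformer learns in context when it infers a rule from the examples in its prompt. If the examples are written as triplets "input → output", the hidden state of an arrow token can often be transplanted into a new prompt and carry the rule with it. Such a state is called a task vector [2].

Dong et al. [1] analyze this effect for linear attention trained on random linear regression. Their main theorem [1, Theorem 2] and its pairwise counterpart [1, Theorem 1] locate approximate critical points in a structured family. Parameters in this family merge each input with its output, run the GD++ algorithm [5], and can write linear combinations of the examples into the arrow tokens.

Their proof, the simplest one we know of, extends the method of Ahn et al. [3] for single-token examples (see [4] for nonlinear attention). It rewrites the risk as a trace and perturbs each of the four weight matrices of a layer in turn. It then follows each derivative through the later layers by induction, averages over random transformations, and concludes with a constrained gradient flow. We replace these computations with the following observation.

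> **Fixed-Point Description.** After whitening, the subspace used in [1] consists exactly of the parameters fixed by the natural symmetries of the task. The gradient at such a parameter is fixed by the same symmetries, so it lies in the same subspace.

The second sentence is Palais's principle of symmetric criticality [6], whose one-line proof we include. It has been applied to ReLU networks [7] and recently to other transformer models [8, 9, 10]. Rotations, permutations and sign changes of the data already appear inside the derivative computations of [1, 3]. Ott [11, Lemma 2.4.14] uses whitening for the single-token model, and our penalty argument is a standard finite-dimensional form of Ekeland's principle [12]. Our contribution is to show that these elementary tools suffice for the theorem of [1] and give more:

- **A Proof without Derivative Recursions:** One argument covers both prompt formats, every depth, every covariance and all four kinds of weight matrix (Theorem 2). The whole proof is Lemma 4 and Appendix B.2, and it invokes no result from the papers above.
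- **Exact Critical Points with Task Vectors:** With at least two layers, the gradient vanishes at structured points whose risk is at most that of one optimally tuned gradient step. Their arrow tokens can hold any prescribed orthonormal mixture of the examples (Theorem 3).

## 2 Setting: Linear Attention on Pairwise and Triplet Prompts

**Notations:** Fix $n,d,L\ge1$. Each example occupies $k$ tokens, with $k=2$ for pairs and $k=3$ for triplets, so a prompt has $d_p=k(n+1)$ tokens. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$, and $e$ is the last standard basis vector of $\mathbb R^{d_p}$. We put $J=\operatorname{diag}(I_n,0)\in\mathbb R^{(n+1)\times(n+1)}$. Tuples of matrices carry the Frobenius inner product.

**Random Linear Regression:** Let $\Sigma\succ0$. The columns $x_1,\dots,x_{n+1}$ of $X\in\mathbb R^{d\times(n+1)}$ have law $\mathcal N(0,\Sigma)$, and the rows of $W\in\mathbb R^{d\times d}$ have law $\mathcal N(0,\Sigma^{-1})$, all independently. Write $y_i=Wx_i$ and $x_{\rm test}=x_{n+1}$. The upper and lower halves of the prompt are

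$$X_0=X\otimes e_1^\top,\qquad Y_0=(WXJ)\otimes e_k^\top .$$

Thus the first token of an example holds $x_i$, its last token holds $y_i$, and the arrow token between them (when $k=3$) is zero. The response to the query is hidden.

**Linear Self-Attention Transformer:** The parameters are $\theta=(A_l,B_l,C_l,D_l)_{l=1}^L$, with $A_l,B_l,C_l\in\mathbb R^{d\times d}$ and $D_l\in\mathbb R^{d_p\times d_p}$. The model of [1] has value matrices $\operatorname{diag}(A_l,B_l)$, key–query matrices $\operatorname{diag}(C_l,0,D_l)$, one-hot position encodings and mask $M=I-ee^\top$. Written out, layer $l$ is

$$
\begin{gathered}
K_l=X_{l-1}^\top C_lX_{l-1}+D_l,\\
X_l=X_{l-1}+\tfrac1nA_lX_{l-1}MK_l,\qquad Y_l=Y_{l-1}+\tfrac1nB_lY_{l-1}MK_l .
\end{gathered}\tag{1}
$$

The loss and the in-context risk are

$$\ell(\theta;X,W)=\|Y_Le+Wx_{\rm test}\|^2,\qquad \mathcal L(\theta)=\mathbb E\,\ell(\theta;X,W).$$

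The loss is a polynomial in the parameters and the data, and Gaussian moments are finite. Hence $\mathcal L$ is a nonnegative polynomial. Also $\mathcal L(0)=\mathbb E\|Wx_{\rm test}\|^2=d^2$.

**Structured Parameters:** Let $\mathcal S$ be the set of $\theta$ with $A_l,B_l\in\mathbb RI_d$, $C_l\in\mathbb R\Sigma^{-1}$ and $D_l\in\mathcal S_P$ for every $l$. For pairs, $\mathcal S_P$ consists of the matrices $\operatorname{diag}(I_n\otimes\Lambda_1,\Lambda_2)$ with $\Lambda_1,\Lambda_2\in\mathbb R^{2\times2}$. For triplets, it consists of the matrices

$$\operatorname{diag}(I_n\otimes\Lambda_1,\Lambda_2)+I_{n+1}\otimes\Lambda_3+\Lambda_4\otimes\Lambda_5,$$

where $\Lambda_4\in\mathbb R^{(n+1)\times(n+1)}$ is arbitrary and the other factors have the patterns

$$
\Lambda_1,\Lambda_2:\begin{pmatrix}*&0&*\\0&0&0\\ *&0&*\end{pmatrix},\qquad
\Lambda_3:\begin{pmatrix}0&0&0\\0&*&0\\0&0&0\end{pmatrix},\qquad
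\Lambda_5=\begin{pmatrix}0&\alpha_1&0\\0&0&0\\0&\alpha_2&0\end{pmatrix}.
$$

We call $\Lambda_4\otimes\Lambda_5$ the *task-vector term*. Let $\mathcal S_0\subseteq\mathcal S$ be the linear subspace on which this term is zero in every layer. For pairs, $\mathcal S_0=\mathcal S$. The proofs in [1] take place in $\mathcal S_0$.

## 3 Critical Points of the In-Context Risk

Theorems 1 and 2 of [1] assert, for pairs and triplets respectively, that

$$\inf_{\theta\in\mathcal S}\|\nabla\mathcal L(\theta)\|^2=0. \tag{2}$$

Here and below, the gradient is taken with respect to all entries of all $4L$ matrices. The results of this section are proved in Appendix B.

### 3.1 Warm-up: The Statement as Printed

**Proposition 1 (Critical Point at the Origin).** *For both prompt formats, $0\in\mathcal S$ and $\nabla\mathcal L(0)=0$. In particular, (2) holds.*

The reason is that the risk is an even function. Stationary points forced by sign symmetry are familiar in deep learning; see, for example, [13].

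Proposition 1 settles (2), but the zero network ignores its prompt. The argument in [1] establishes more than (2) records: at every point of $\mathcal S_0$, each perturbation is matched to first order by a structured perturbation that is at least as good. A replacement proof should recover this fact as well, and the next theorem does so.

### 3.2 The Theorem at Full Strength

**Theorem 2 (Critical Points; Pairwise and Triplet Demonstrations).** *For both prompt formats, all $n,d,L\ge1$ and all $\Sigma\succ0$, the following hold.*

*(a) There is a linear projection $\pi$ onto $\mathcal S_0$, acting on each of the $4L$ matrices separately, such that*

$$\langle\nabla\mathcal L(\theta),h\rangle=\langle\nabla\mathcal L(\theta),\pi h\rangle\qquad\text{for every }\theta\in\mathcal S_0\text{ and every direction }h.$$

*(b) There are points $\theta_\varepsilon\in\mathcal S_0$, $\varepsilon>0$, such that*

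$$\nabla\mathcal L(\theta_\varepsilon)\to0\quad\text{and}\quad\mathcal L(\theta_\varepsilon)\to\inf_{\mathcal S_0}\mathcal L\qquad\text{as }\varepsilon\to0.$$

*In particular, (2) holds.*

The two parts relate to [1] as follows:

- **Structured Directions Suffice:** Part (a) is the comparison of directional derivatives that occupies most of the original proof. It shows that every critical point of the risk restricted to $\mathcal S_0$ is a critical point of the full risk.
- **Small Gradient at Low Risk:** Part (b) gives (2) along a minimizing family. For $L\ge2$, the origin cannot serve as this family, since Theorem 3 shows that $\inf_{\mathcal S_0}\mathcal L<\mathcal L(0)$.

### 3.3 Exact Critical Points with Task Vectors

On $\mathcal S_0$, the arrow tokens stay zero in every layer. So neither Theorem 2 nor the original proof exhibits a task vector. Applying the same argument with fewer symmetries produces one.

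**Theorem 3 (Exact Critical Points; Prescribed Task Vectors).** *Let $L\ge2$. For both prompt formats, there is $\theta^*\in\mathcal S$ with*

$$\nabla\mathcal L(\theta^*)=0,\qquad\mathcal L(\theta^*)\le\frac{d+1}{n+d+1}\,\mathcal L(0).$$

*For triplets, one may prescribe any $\alpha_1,\alpha_2\in\mathbb R$ and any $\Lambda_4$ with $\Lambda_4\Lambda_4^\top=J$. The task-vector term of $\theta^*$ is then $\Lambda_4\otimes\Lambda_5$ in the first layer and zero in the others. After the first layer, the $j$-th arrow token equals*

$$\Big(\alpha_1\sum_{i=1}^n(\Lambda_4)_{ij}\,x_i,\ \ \alpha_2\sum_{i=1}^n(\Lambda_4)_{ij}\,y_i\Big).$$

Up to a scale that can be absorbed into $\Lambda_5$, the condition $\Lambda_4\Lambda_4^\top=J$ is the one identified in [1, Proposition 3]. The bound is the risk of one gradient step with the optimal step size of [3, Theorem 1], in whitened coordinates.

## 4 Further Discussions

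**Non-Gaussian Data.** The proof of Theorem 2 needs only finite moments and invariance under signed permutation matrices. It therefore holds whenever $\Sigma^{-1/2}X$ and $W\Sigma^{1/2}$ are independent and each has i.i.d. symmetric entries with all moments finite.

**One Layer.** Theorem 3 needs $L\ge2$. For $L=1$, the output is $\frac1nB_1Y_0MD_1e$, which does not involve $x_{\rm test}$. Since $x_{\rm test}$ is centered and independent of the other data, $\mathcal L\ge\mathcal L(0)$ everywhere.

**Limitations.** Like (2), our results assert neither global optimality nor convergence of training. The infimum in Theorem 2(b) is over $\mathcal S_0$. The points of Theorem 3 use only two layers, and their risk does not depend on the prescribed task-vector term. They show that task vectors occur at critical points, but not that the risk favors them. We do not treat the variant with inseparable prompts [1, Theorem 5].

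## 5 Conclusion

The structured subspace behind the critical-point theorem of [1] is the fixed space of a family of symmetries of the risk. With this description, the theorem follows from the chain rule and the existence of a minimizer of a coercive function. Tying the symmetries of the arrow tokens to those of the examples also gives exact critical points that carry task vectors.

## A Auxiliary Lemma

**Lemma 4 (Change of Coordinates).** *Let $U\in\mathbb R^{d\times d}$ be invertible, let $O,\Pi,\Gamma$ be orthogonal matrices of sizes $d,n,n+1$, and let $\sigma=\pm1$. Put $\widehat\Pi=\operatorname{diag}(\Pi,\sigma)$ and*

$$R=\begin{cases}\widehat\Pi\otimes I_2&\text{for pairs},\\ \widehat\Pi\otimes\operatorname{diag}(1,0,1)+\Gamma\otimes\operatorname{diag}(0,1,0)&\text{for triplets}.\end{cases}$$

*Let $g$ be the invertible linear map that acts on the parameters of every layer by*

$$(A,B,C,D)\mapsto\big(UAU^{-1},\ OBO^\top,\ U^{-\top}CU^{-1},\ R^\top DR\big).$$

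*Then $\ell(g\theta;\,UX\widehat\Pi,\,OWU^{-1})=\ell(\theta;X,W)$ for all $\theta,X,W$.*

*Proof.* The matrix $R$ is orthogonal and $Re=\sigma e$, so $RMR^\top=M$. Since $\widehat\Pi$ commutes with $J$, the new data give the prompt $(UX_0R,\,OY_0R)$ and the target $\sigma OWx_{\rm test}$.

Suppose that layer $l$ of $g\theta$ receives $(UX_{l-1}R,\,OY_{l-1}R)$. In (1), its matrix $K_l$ becomes $R^\top K_lR$. Because $RMR^\top=M$, it returns $(UX_lR,\,OY_lR)$. By induction, the new residual is

$$OY_LRe+\sigma OWx_{\rm test}=\sigma O\,(Y_Le+Wx_{\rm test}),$$

which has the same norm as the old one. ∎

## B Proof of Theoretical Results

### B.1 Proof of Proposition 1

In (1), negating all four matrices of a layer changes the signs of $A_l$, $B_l$ and $K_l$, so the layer computes the same map. Hence $\mathcal L(-\theta)=\mathcal L(\theta)$ and $\nabla\mathcal L(0)=0$. Setting every free coefficient to zero shows that $0\in\mathcal S$. ∎

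### B.2 Proof of Theorem 2

**1. We may assume $\Sigma=I$.** Let $g_0$ be the map of Lemma 4 with $U=\Sigma^{-1/2}$ and with $O,\Pi,\Gamma,\sigma$ all equal to the identity. The matrices $\Sigma^{-1/2}X$ and $W\Sigma^{1/2}$ are independent and standard Gaussian, so $\mathcal L_\Sigma=\mathcal L_I\circ g_0$, where the subscript records the covariance. The map $g_0$ fixes scalar $A_l$, leaves $B_l$ and $D_l$ unchanged, and sends $C_l=c\Sigma^{-1}$ to $cI$. It therefore carries $\mathcal S$ and $\mathcal S_0$ onto their versions for covariance $I$. As $\nabla\mathcal L_\Sigma(\theta)=g_0^\top\nabla\mathcal L_I(g_0\theta)$, both claims transfer from $I$ to $\Sigma$, with projection $g_0^{-1}\pi g_0$ and points $g_0^{-1}\theta_\varepsilon$.

From now on $\Sigma=I$. Let $\mathcal G$ be the set of all maps $g$ of Lemma 4 with $U$ orthogonal. Each is an orthogonal map of the parameter space. The corresponding change of data preserves the law of $(X,W)$, so $\mathcal L\circ g=\mathcal L$.

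**2. The common fixed space of $\mathcal G$ is $\mathcal S_0$.** A matrix that commutes with all diagonal sign matrices is diagonal. If it also commutes with all permutation matrices, it is scalar. Thus $A_l,B_l,C_l$ are fixed exactly when they are scalar.

The matrix $D_l$ is fixed exactly when it commutes with every $R$. List the token positions in three groups:

- the $n$ example covariates, followed by the $n$ example responses;
- the query covariate and the final token;
- the $n+1$ arrows (absent for pairs).

In this order,

$$R=\operatorname{diag}(\Pi,\Pi,\ \sigma I_2,\ \Gamma).$$

Take one of $\Pi,\sigma,\Gamma$ to be minus the identity and the others to be the identity. This shows that a fixed $D_l$ has no nonzero entry between different groups. The four $n\times n$ blocks of the first group commute with every $\Pi$, so they are scalar. The $2\times2$ block of the second group is unrestricted. The arrow block commutes with every $\Gamma$, so it is scalar. Conversely, every matrix of this form commutes with every $R$. The free coefficients of the three groups are precisely those of $\Lambda_1$, $\Lambda_2$ and $\Lambda_3$.

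**3. Part (a).** Let $\theta\in\mathcal S_0$ and $g\in\mathcal G$. Differentiating $\mathcal L\circ g=\mathcal L$ and using $g^\top=g^{-1}$ gives

$$g\,\nabla\mathcal L(\theta)=\nabla\mathcal L(g\theta)=\nabla\mathcal L(\theta).$$

By Step 2, $\nabla\mathcal L(\theta)\in\mathcal S_0$. So (a) holds with $\pi$ the orthogonal projection onto $\mathcal S_0$. It acts on each matrix separately because $\mathcal S_0$ is a product of subspaces.

**4. Part (b).** Since $\mathcal L\ge0$, the continuous function $\mathcal L(\theta)+\varepsilon\|\theta\|^2$ is coercive and has a minimizer $\theta_\varepsilon$ on $\mathcal S_0$. The vector $\nabla\mathcal L(\theta_\varepsilon)+2\varepsilon\theta_\varepsilon$ is orthogonal to $\mathcal S_0$ by minimality and lies in $\mathcal S_0$ by Step 3. Hence it is zero. Comparison with $\theta=0$ gives $\varepsilon\|\theta_\varepsilon\|^2\le\mathcal L(0)$, so

$$\|\nabla\mathcal L(\theta_\varepsilon)\|^2=4\varepsilon^2\|\theta_\varepsilon\|^2\le4\varepsilon\,\mathcal L(0)\to0 .$$

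Finally, $\mathcal L(\theta_\varepsilon)\le\mathcal L(\theta)+\varepsilon\|\theta\|^2$ for each $\theta\in\mathcal S_0$, so $\mathcal L(\theta_\varepsilon)\to\inf_{\mathcal S_0}\mathcal L$. Since $\mathcal S_0\subseteq\mathcal S$, equation (2) follows. ∎

### B.3 Proof of Theorem 3

**1. Reductions.** We may take $\Sigma=I$ by Step 1 of B.2, since whitening leaves $D_l$ unchanged and multiplies each $X_l$ by $\Sigma^{-1/2}$. We may also take $L=2$. Indeed, a layer whose four matrices are zero is the identity, and it remains the identity when any one of them is varied. Appending such layers therefore preserves both the risk and criticality. Finally, we absorb the factor $1/n$ in (1) into $A_l$ and $B_l$.

**2. A larger fixed space.** Let $\mathcal T$ be the subspace on which

$$A_l=a_lI,\quad B_l=b_lI,\quad C_l=c_lI,\quad D_l=\operatorname{diag}(I_n\otimes E_l,F_l),$$

with arbitrary $E_l,F_l\in\mathbb R^{k\times k}$. Keep only the maps in $\mathcal G$ with $\Gamma=\widehat\Pi$, so that $R=\widehat\Pi\otimes I_k$. In Step 2 of B.2, the first $n$ arrows now join the first group and the last arrow joins the second. The same argument shows that the fixed space is $\mathcal T$. As in Step 3 there, $\nabla\mathcal L(\theta)\in\mathcal T$ for $\theta\in\mathcal T$. Thus any minimizer of $\mathcal L$ on $\mathcal T$ is a critical point of $\mathcal L$.

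**3. On $\mathcal T$, the risk depends on two numbers.** Put $G=\sum_{i=1}^nx_ix_i^\top$ and $H=XX^\top$. We have $X_0M=X_0$, $Y_0M=Y_0$, $X_0X_0^\top=H$ and $Y_0X_0^\top=0$. Hence

$$X_1=X_0+a_1c_1HX_0+a_1X_0D_1,\qquad Y_1=Y_0+b_1Y_0D_1. \tag{3}$$

Set $u^\top=e_1^\top(I+a_1E_1)$ and $v^\top=e_k^\top(I+b_1E_1)$. For $i\le n$, the $i$-th blocks of $k$ columns of $X_1$ and $Y_1$ are

$$x_iu^\top+a_1c_1Hx_ie_1^\top\qquad\text{and}\qquad y_iv^\top .$$

The last block of $Y_1$ is zero, so $Y_1e=0$, $Y_1M=Y_1$ and $Y_1D_2e=0$. Also $X_1e=s\,x_{\rm test}$, where $s=a_1(F_1)_{1k}$. The output is therefore

$$Y_2e=b_2c_2\,Y_1X_1^\top X_1e=WG\,(pI+qH)\,x_{\rm test},$$

where

$$p=b_2c_2s\,v^\top u,\qquad q=b_2c_2s\,a_1c_1v_1 .$$

So on $\mathcal T$ the risk equals

$$f(p,q)=\mathbb E\big\|p\,WGx_{\rm test}+q\,WGHx_{\rm test}+Wx_{\rm test}\big\|^2 .$$

This is a linear least-squares objective in two unknowns, so it attains its minimum over $\mathbb R^2$ at some $(p^*,q^*)$.

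To bound the minimum, note that $\mathbb E\,W^\top W=dI$, $\mathbb E\operatorname{tr}G=nd$ and

$$\mathbb E\operatorname{tr}G^2=nd(d+2)+n(n-1)d=nd(n+d+1).$$

It follows that

$$f(p,0)=d\,\mathbb E\operatorname{tr}\big[(pG+I)^2\big]=d^2\big(n(n+d+1)p^2+2np+1\big).$$

Taking $p=-1/(n+d+1)$ gives $f(p^*,q^*)\le d^2(d+1)/(n+d+1)$.

**4. The minimum is attained in $\mathcal S$.** Choose

$$a_1=b_1=b_2=c_2=1,\quad c_1=q^*,\quad a_2=0,\quad D_2=0,\quad F_1=e_1e_k^\top .$$

For triplets, choose

$$E_1=\begin{pmatrix}0&\alpha_1&p^*-1-\alpha_1\alpha_2\\0&0&0\\1&\alpha_2&0\end{pmatrix}.$$

For pairs, set $\alpha_1=\alpha_2=0$ and delete the middle row and column. In both cases $s=v_1=1$ and $v^\top u=p^*$, so $(p,q)=(p^*,q^*)$. This point minimizes $\mathcal L$ on $\mathcal T$. It is therefore critical, and it satisfies the required risk bound. For pairs $\mathcal T=\mathcal S$, and the proof is finished.

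For triplets, the point has

$$D_1=\operatorname{diag}\big(I_n\otimes(E_1-\Lambda_5),\,F_1\big)+J\otimes\Lambda_5\in\mathcal S_P .$$

Suppose $\Lambda_4\Lambda_4^\top=J$. Then the first $n$ rows of $\Lambda_4$ are orthonormal and its last row is zero, so $\Lambda_4=J\Gamma$ for some orthogonal $\Gamma$. Apply the map $g\in\mathcal G$ given by this $\Gamma$, with $U,O,\Pi,\sigma$ all equal to the identity. It preserves the risk and criticality, and its only effect is to replace $J\otimes\Lambda_5$ by $(J\Gamma)\otimes\Lambda_5=\Lambda_4\otimes\Lambda_5$. Call the resulting point $\theta^*$.

Equation (3) holds for any $D_1$, and the arrow columns of $X_0$ and $Y_0$ are zero. So at $\theta^*$ the arrow columns of $X_1$ and $Y_1$ are those of $X_0D_1$ and $Y_0D_1$, which are the stated linear combinations. ∎
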